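# Learning with $b$-Literals That Share a Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

A $b$-literal tests whether $zx_i \bmod b$ lies in an interval, where the multiplier $z$ is unknown to the learner. Atıcı and Servedio showed that a Majority of $r$-way Parity gates of $b$-literals over $[b]^n$ is efficiently learnable with membership queries when $r=O(\log(n\log b)/\log\log(n\log b))$. We ask what happens when many literals with different multipliers read the same variable. We obtain the following results.

- For prime $b$ and almost all multipliers, Majority of Parity is learnable in polynomial time from uniform quantum examples. When the other parameters are $\mathrm{poly}(\log b)$, the gates may have any polynomial fan-in, and each variable may carry $\Theta(\sqrt{\log b/\log\log b})$ multipliers.
- The algorithm recovers the relevant multipliers, up to small integer factors, for an arbitrary Boolean function of such literals. Classically, this task needs a number of membership queries exponential in the number of multipliers.
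- For every $b$ and all multipliers, the classical Generalized Harmonic Sieve is efficient for $r=O(\log(n\log b))$.

The quantum algorithm does not need any Fourier coefficient to be large. It finds the linear relations among Fourier samples by lattice reduction, and then locates the hidden coordinate axes using the heavy tails that jump discontinuities create in the spectrum.

## 1 Introduction

### 1.1 Motivation

Atıcı and Servedio [4] studied depth-two circuits over $[b]^n=\{0,\dots,b-1\}^n$ whose inputs are $b$-literals. For convenience they let no gate read a variable twice, remarking that their bounds survive without this convention.

Over the Boolean cube a gate gains nothing by reading a variable twice. Over $[b]$ it gains a great deal. An And of $b$-literals on one variable is a shifted Bohr set, and a Parity of them is a product of square waves with unrelated frequencies. With $R$ multipliers, such a function naturally lives on an $R$-dimensional torus. The learner sees it only along a line that winds through the torus in an unknown direction, and has no evident way to vary one coordinate while fixing the others.

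This suggests a question. *Can a learner find the hidden coordinates, and so learn these circuits even when all their Fourier coefficients are negligible?* We show that a quantum learner can.

### 1.2 Previous results

**Classical algorithms.** The Generalized Harmonic Sieve ($\mathsf{GHS}$) of [4] combines Jackson's Harmonic Sieve [11] with the algorithm of Akavia, Goldwasser and Safra [1] for finding large Fourier coefficients. It is shown in [4] to be efficient for
$$r=O\Big(\frac{\log(n\log b)}{\log\log(n\log b)}\Big)\qquad\text{and for}\qquad r=O\Big(\frac{\log(n\log b)}{\log\log b}\Big).$$
For one variable this means $r=O(\log\log b/\log\log\log b)$. We know of no better bound, classical or quantum, when literals share a variable.

**Quantum algorithms.** Bshouty and Jackson [7] ran the Harmonic Sieve on quantum examples, and later work improved its complexity [12] and treated product distributions [13]. These algorithms still need a large Fourier coefficient. Superpolynomial quantum advantages in learning are known for classes built from cryptographic primitives [19]. Closer in spirit to our work is the junta learner of [5], which finds relevant variables by Fourier sampling. There the coordinates are known in advance, whereas here they must be discovered.

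### 1.3 Our techniques and results

Call $z_1,\dots,z_R\in\mathbb Z_b$ *$H$-free* if no nonzero integer vector $k$ with $\|k\|_\infty\le H$ satisfies $\sum_jk_jz_j\equiv0\pmod b$. The multipliers of a circuit are $H$-free if, for each variable, those used on that variable are. Below, $C$ is a large absolute constant and $c$ a small one. Our main result is the following.

**Theorem 1.1.** *Let $b$ be prime. Let $f:[b]^n\to\{-1,1\}$ be an $s$-way Majority of $r$-way Parity or And gates of $b$-literals, with at most $R$ multipliers on each variable. Suppose the multipliers are $(2nRrs/\epsilon)^{CR}$-free. Then $f$ can be learned to error $\epsilon$, with probability $1-\delta$, from uniform quantum examples in time*
$$\mathrm{poly}(n,R,r,s,\log b,1/\epsilon,\log(1/\delta)).$$
*The hypothesis is a classical circuit.*

By a union bound, random nonzero multipliers fail to be $H$-free with probability at most $n(2H+1)^R/(b-1)$. So if
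$$R^2\log(2nRrs/\epsilon)\le c\log b,$$
the theorem applies to all but a $b^{-1/2}$ fraction of the choices of multipliers. The intervals and the wiring are arbitrary and may depend on the multipliers. For a single variable, a gate may now involve $\Theta(\sqrt{\log b/\log\log b})$ different multipliers, compared with $O(\log\log b/\log\log\log b)$ in [4].

The central step does not depend on the form of the circuit.

**Theorem 1.2.** *Let $b$ be prime. Let $f$ be any Boolean function of $t$ $b$-literals, with at most $R$ multipliers on each variable, and suppose these are $(2nRt/\eta)^{CR}$-free. There is an algorithm that uses uniform quantum examples, runs in time $\mathrm{poly}(n,R,t,\log b,1/\eta)$, and outputs a list of residues for each variable. With probability at least $0.9$:*

1. *every residue $w$ listed for $x_i$ equals $gz \bmod b$, where $z$ is a multiplier on $x_i$ and $0<|g|\le\mathrm{poly}(nRt/\eta)$;*
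2. *$f$ agrees on a $1-\eta$ fraction of inputs with a function of the first $O(\log(2nRt/\eta))$ bits of the fractional parts $\{wx_i/b\}$.*

No classical algorithm can do this.

**Theorem 1.3.** *Let $b$ be a large prime, $n=1$ and $R=\lfloor c\sqrt{\log b/\log\log b}\rfloor$. There is a distribution over multipliers $z_1,\dots,z_R$ and functions of $6R$ literals with these multipliers for which the following holds. A residue $gz_j$ with $0<|g|\le\sqrt b$ can be found with probability $2/3$ from quantum examples in time $\mathrm{poly}(\log b)$. Any classical algorithm that does so needs $\Omega(2^{R/2})$ membership queries.*

We also determine how far the classical sieve reaches.

**Theorem 1.4.** *For every $b$ and arbitrary multipliers, $\mathsf{GHS}$ learns $s$-way Majority of $r$-way Parity or And gates of $b$-literals in time $\mathrm{poly}(n,\log b,s,2^r,1/\epsilon)$, even when literals share variables.*

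Theorem 1.3 concerns finding multipliers of a general function. We do not prove that the particular class in Theorem 1.1 is classically hard to learn.

The quantum algorithm works as follows. A Fourier sample of $f$ has the form $\sum_jk_jz_j \bmod b$ for a hidden short integer vector $k$. Lattice reduction reveals all linear relations among the hidden vectors, which determines them up to an unknown linear map. It remains to find the coordinate axes. Because literals have jumps, an occasional sample is enormous in one coordinate, while being enormous in two is far less likely. These samples point along the axes. Once the axes are known, we convert quantum examples of $f$ into quantum examples of a function on a small grid, where each Parity gate is a product state.

Several ingredients come from earlier work.

- Finding relations by lattice reduction is the first step of the Nguyen–Stern attack on hidden subset sums [15]. Regev's factoring algorithm [17] also applies lattice reduction to Fourier samples.
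- Recovering axes from linearly mixed data is the subject of heavy-tailed independent component analysis [2] and dictionary learning [21]. Our coordinates are dependent and may be active arbitrarily rarely, so we give a separate argument.
- Erasing a register by decoding follows Regev [16].
- Our weak learner is that of Bakshi et al. [6], which Arunachalam and Dutt [3] have combined with boosting for state tomography. Our clipped boosting update is that of [22, 8].

### 1.4 Organization

Section 2 gives definitions and tools, and Section 3 proves Theorem 1.4. Section 4 describes the spectrum of a function of $b$-literals. Section 5 recovers the multipliers. Section 6 proves Theorems 1.1 and 1.2, and Section 7 proves Theorem 1.3. We make no attempt to optimize exponents.

## 2 Preliminaries

### 2.1 The learning model

Inner products and norms of functions are taken with respect to the uniform measure. For a function $\varphi$ on a finite set $X$, write $|\varphi\rangle=|X|^{-1/2}\sum_x\varphi(x)|x\rangle$. A *uniform quantum example* of $f:X\to\{-1,1\}$ is the state
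$$|\mathsf{EX}(f)\rangle=|X|^{-1/2}\sum_x|x,f(x)\rangle=\sum_{y=\pm1}|\mathbf 1_{f=y}\rangle|y\rangle .$$
The learner is given the numerical parameters and copies of this state. It must output $h$ with $\Pr_x[h(x)\ne f(x)]\le\epsilon$.

A circuit *implements* a linear contraction $\mathcal T$ if, on input $|\psi\rangle$, the component of its output with all ancillas zero is $\mathcal T|\psi\rangle$. Any explicit contraction of polynomial dimension can be implemented to inverse-polynomial accuracy in polynomial time, by unitary dilation. So can the Fourier transform over $\mathbb Z_b^n$ [10].

### 2.2 The functions we study

We identify $[b]$ with $\mathbb Z_b$ and True with $-1$. A *$b$-literal* on $x_i$ is a function $\ell(zx_i\bmod b)$, where $\gcd(z,b)=1$ and $\ell:[b]\to\{-1,1\}$ takes one value on an interval and the opposite value elsewhere.

Majority gates have odd fan-in and may have constant inputs. This covers tie-breaking and Or gates, so our class includes unions of Bohr sets.

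Let $\mathbb T=\mathbb R/\mathbb Z$.

**Definition 2.1.** A function on $\mathbb T^d$ is an *$N$-step function* if each coordinate circle can be partitioned into at most $N$ arcs so that the function is constant on every product of arcs.

List the multipliers of all variables as $z_1,\dots,z_d$, where $z_j$ belongs to $x_{i(j)}$ and $d\le nR$. Put
$$\theta(x)=\big(z_jx_{i(j)}/b\big)_{j\le d}\in\mathbb T^d .$$
Any Boolean function $f$ of $t$ literals can be written as $f=F\circ\theta$, where $F:\mathbb T^d\to\{-1,1\}$ is a $2t$-step function. To obtain $F$, replace each interval $\{\alpha,\dots,\beta\}$ by the arc $[\alpha/b,(\beta+1)/b)$.

### 2.3 Harmonic analysis

Write $e(u)=e^{2\pi iu}$. The characters of $[b]^n$ are $\chi_\alpha(x)=e(\langle\alpha,x\rangle/b)$, and those of $\mathbb T^d$ are $e(\langle k,\theta\rangle)$ for $k\in\mathbb Z^d$. Norms of Fourier coefficient sequences use counting measure.

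Define $k\cdot z\in\mathbb Z_b^n$ by $(k\cdot z)_i=\sum_{j:\,i(j)=i}k_jz_j$. Then $e(\langle k,\theta(x)\rangle)=\chi_{k\cdot z}(x)$.

The *spectral distribution* of a $\pm1$-valued function gives each frequency probability equal to the squared modulus of its coefficient. Measuring the label of $|\mathsf{EX}(f)\rangle$ in the Hadamard basis yields $|f\rangle$ with probability $1/2$. A Fourier transform and a measurement then give a sample from the spectral distribution of $f$ [7].

### 2.4 Additional tools

**Theorem 2.2** ([4, Corollary 3.3]). *Suppose that for every target $f$ and every distribution $\mathscr D$ with $\max_x\mathscr D(x)\le\mathrm{poly}(1/\epsilon)/b^n$, some $\alpha$ satisfies $|\mathbf E_{\mathscr D}[f\overline{\chi_\alpha}]|\ge\gamma$. Then $\mathsf{GHS}$ learns the class with membership queries in time $\mathrm{poly}(n,\log b,1/\epsilon,1/\gamma)$.*

**Theorem 2.3** (M. Riesz [18]). *The matrix $(1/(\alpha-\beta))_{\alpha,\beta\in\mathbb Z}$, with zero diagonal, is a bounded operator on $\ell_4(\mathbb Z)$.*

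**Theorem 2.4** ([14]). *Given a basis of an integer lattice of rank $m$, one can find in polynomial time a nonzero lattice vector at most $2^{(m-1)/2}$ times as long as the shortest one.*

**Theorem 2.5** ([6, Theorem 1.5], for bond dimension one). *Given copies of a state $\rho$ on $(\mathbb C^P)^{\otimes q}$, one can compute in time $\mathrm{poly}(q,P,1/\zeta)$ a matrix product state $|\psi\rangle$ of polynomial bond dimension such that, with probability at least $0.99$,*
$$\langle\psi|\rho|\psi\rangle\ge\langle p|\rho|p\rangle-\zeta\quad\text{for every product state }|p\rangle.$$

All we need about matrix product states is that any given amplitude can be computed classically in polynomial time.

## 3 Learning with shared variables using $\mathsf{GHS}$

The analysis in [4] uses the $\ell_1$ norm of the spectrum, which costs a logarithmic factor per literal. The $\ell_4$ norm costs only a constant factor.

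**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ such that $\|\widehat{\ell\varphi}\|_4\le C_0\|\hat\varphi\|_4$ for every $b$-literal $\ell$ and every $\varphi:[b]^n\to\mathbb C$.*

*Proof.* Multiplication by $\ell$ convolves $\hat\varphi$ in one coordinate, so we may take $n=1$. Substituting $z^{-1}x$ for $x$ permutes the coefficients, so we may take $z=1$. It then suffices to treat the indicator of an interval $I=\{u,\dots,u'-1\}$. For $\alpha\not\equiv0$,
$$\widehat{\mathbf 1_I}(\alpha)=\frac{e(-u\alpha/b)-e(-u'\alpha/b)}{b\,(1-e(-\alpha/b))}.$$

Let $M$ be the $b\times b$ matrix with zero diagonal and $M_{\alpha\beta}=1/\big(b(1-e((\beta-\alpha)/b))\big)$ elsewhere. Convolution with $\widehat{\mathbf 1_I}$ is $|I|/b$ times the identity, plus the difference of two conjugates of $M$ by diagonal unitaries.

The function
$$\frac1{1-e(-v)}-\frac1{2\pi i}\Big(\frac1{v-1}+\frac1v+\frac1{v+1}\Big)$$
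is bounded on $[-1,1]$, since its poles cancel. With the convention $1/0=0$, this gives
$$M_{\alpha\beta}=\frac1{2\pi i}\sum_{a\in\{-b,0,b\}}\frac1{\alpha-\beta+a}+O(1/b).$$
The three main terms are submatrices of the matrix in Theorem 2.3. A $b\times b$ matrix with entries $O(1/b)$ has norm $O(1)$ on $\ell_4$. ∎

*Proof of Theorem 1.4.* Let $\mathscr D$ be as in Theorem 2.2 and put $f_*=b^n\mathscr Df$. Then $\|f_*\|_2\le\mathrm{poly}(1/\epsilon)$ and $\hat f_*(\alpha)=\mathbf E_{\mathscr D}[f\overline{\chi_\alpha}]$.

The product of $f$ with the sum of its gates is at least $1$ everywhere. So some gate has correlation at least $1/s$ with $f$ under $\mathscr D$; this is the discriminator lemma [9]. An And is a linear combination of parities of its inputs with total weight at most $3$. Hence some product $h$ of at most $r$ literals satisfies
$$\frac1{3s}\le|\widehat{hf_*}(0)|\le\|\widehat{hf_*}\|_4\le C_0^r\|\hat f_*\|_4\le C_0^r\big(\|\hat f_*\|_\infty\|f_*\|_2\big)^{1/2}.$$
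Theorem 2.2 now applies with $1/\gamma=9s^2C_0^{2r}\,\mathrm{poly}(1/\epsilon)$. ∎

## 4 The spectrum of a function of $b$-literals

From now on $b$ is prime. Note that $H$-freeness of a nonempty list implies $b>H$.

### 4.1 Passing to the torus

Suppose the multipliers are $2K$-free. Then $k\mapsto k\cdot z$ is injective on the box $\{k:\|k\|_\infty\le K\}$. Let $Z$ be the isometry $|k\rangle\mapsto|k\cdot z\rangle$ on vectors supported in this box.

**Lemma 4.1.** *Let $\Phi:\mathbb T^d\to[-1,1]$ be an $N$-step function, let $\varphi=\Phi\circ\theta$, and let $\Delta=8\sqrt{dN}\,K^{-1/4}$. There is a vector $a$ supported in the box such that*
$$\|a\|_2\le1,\qquad\|\hat\Phi-a\|_2\le\Delta/2,\qquad\|\hat\varphi-Za\|_2\le\Delta/2 .$$
*Consequently:*

1. *$|\mathbf E\varphi-\mathbf E\Phi|\le\Delta$;*
2. *$\|Z^*\hat\varphi-\hat\Phi\|_2\le\Delta$;*
3. *if $\Phi$ is $\pm1$-valued and $k$ has its spectral distribution, then the law of $k\cdot z$ is within total variation distance $\Delta$ of the spectral distribution of $\varphi$.*

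*Proof.* Let $\Phi_K$ be the convolution of $\Phi$ with the Fejér kernel of degree $K$ in each coordinate, and put $a=\widehat{\Phi_K}$. Then $|\Phi_K|\le1$, and the Fourier transform of $\Phi_K\circ\theta$ is $Za$.

Let $\rho=K^{-1/2}$. The kernel is a probability density with mass at most $1/(2K\rho)=\rho/2$ outside $[-\rho,\rho]$. Hence $|\Phi-\Phi_K|\le d\rho$ at every point whose coordinates are all farther than $\rho$ from the endpoints of the arcs.

The remaining points have probability at most $dN(2\rho+1/b)\le3dN\rho$. This holds for a uniform point of $\mathbb T^d$. It also holds for $\theta(x)$, each coordinate of which is uniform on the multiples of $1/b$. Under either measure,
$$\mathbf E|\Phi-\Phi_K|^2\le2d\rho+12dN\rho\le(\Delta/2)^2 .$$

Parseval's identity gives the displayed bounds, and (1) and (2) follow. For (3), apply the inequality $\sum_i\big||u_i|^2-|v_i|^2\big|\le2\|u-v\|_2$, valid in the unit ball, to both pairs of vectors. ∎

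**Example 4.2.** Let $f$ be the Parity of $r$ half-interval literals on one variable, with $2^{r+1}$-free multipliers. The largest coefficient of a square wave has modulus $2/\pi$. Lemma 4.1 therefore gives
$$\|\hat f\|_\infty\le(2/\pi)^r+8\sqrt{2r}\,2^{-r/4}.$$
Already at the first stage of the sieve, every character has advantage $2^{-\Omega(r)}$. So the exponential dependence on $r$ in Theorem 1.4 is inherent in that method.

### 4.2 Heavy tails

**Definition 4.3.** A random integer vector $k$ is *$N$-regular* if the following hold for all integers $L\ge1$ and all $j\ne l$.

- **(T1)** $\Pr[|k_j|>L]\le N^2/L$.
- **(T2)** $\Pr[|k_j|>L\text{ and }|k_l|>L]\le N^4/L^2$.
- **(T3)** For every event $E$ determined by the coordinates other than $j$,
$$\Pr[E\text{ and }|k_j|>L]\ge\frac{\Pr[E\text{ and }k_j\ne0]}{24N^2L}.$$

Any subset of the coordinates of an $N$-regular vector is again $N$-regular.

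**Lemma 4.4.** *The spectral distribution of an $N$-step function $F:\mathbb T^d\to\{-1,1\}$ is $N$-regular.*

*Proof.* For $u\ne0$, the integral of $e(-u\theta_j)$ over an arc has modulus at most $1/(\pi|u|)$. Integrate $Fe(-u\theta_j)$ over $\theta_j$ and apply Parseval's identity in the other coordinates. This gives $\Pr[k_j=u]\le N^2/(\pi u)^2$. Integrating over two coordinates likewise gives $\Pr[k_j=u,k_l=u']\le N^4/(\pi^2uu')^2$. Summing proves (T1) and (T2).

For (T3), fix the values $k'$ of the other coordinates and put
$$\varphi(\theta_j)=\int F(\theta_j,\theta')\,e(-\langle k',\theta'\rangle)\,d\theta' .$$
This is an $N$-step function on $\mathbb T$ with $\hat\varphi(u)=\hat F(u,k')$. Let $\sigma^2=\sum_{u\ne0}|\hat\varphi(u)|^2$. It suffices to prove
$$\sum_{|u|>L}|\hat\varphi(u)|^2\ge\frac{\sigma^2}{24N^2L},$$
since we can then sum over $k'\in E$.

Write $\partial_\tau\varphi=\varphi(\cdot+\tau)-\varphi$. The average of $\|\partial_\tau\varphi\|_2^2$ over $\tau$ is $2\sigma^2$, so some $\tau_0\in(0,1)$ attains at least this value. Let $m=6NL$ and $\tau=\tau_0/m$. In the identity
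$$\partial_{\tau_0}\varphi(x)=\sum_{i=0}^{m-1}\partial_\tau\varphi(x+i\tau),$$
at most $N$ terms are nonzero for almost every $x$, because each nonzero term crosses a different endpoint. By Cauchy–Schwarz, $2\sigma^2\le Nm\|\partial_\tau\varphi\|_2^2$.

The support of $\partial_\tau\varphi$ has measure at most $N\tau\le1/(6L)$. So each of its coefficients has squared modulus at most $\|\partial_\tau\varphi\|_2^2/(6L)$. The $2L+1\le3L$ frequencies with $|u|\le L$ therefore carry at most half of its squared norm. Since $|\widehat{\partial_\tau\varphi}(u)|\le2|\hat\varphi(u)|$, we conclude that
$$\sum_{|u|>L}|\hat\varphi(u)|^2\ge\frac{\|\partial_\tau\varphi\|_2^2}{8}\ge\frac{\sigma^2}{4Nm}=\frac{\sigma^2}{24N^2L}.\qquad∎$$

## 5 Locating the multipliers

This section is classical and concerns one variable. We receive independent samples $y=\sum_{j\le R}k_jz_j\bmod b$, where $k\in\mathbb Z^R$ is $N$-regular. Neither $k$ nor $z$ is visible. The algorithm uses $R$ only as an upper bound on the number of multipliers.

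### 5.1 Linear relations among samples

**Lemma 5.1.** *Let $z$ be $(4RK)^{R+1}$-free. Let $k^{(1)},\dots,k^{(m)}\in\mathbb Z^R$, with $m\le R+1$, have entries of modulus at most $K$. Given only the residues $y_i=k^{(i)}\cdot z$, one can decide in polynomial time whether the $k^{(i)}$ are linearly dependent, and find an integer relation if they are.*

*Proof.* Apply Theorem 2.4 to the lattice $\{u\in\mathbb Z^m:\sum_iu_iy_i\equiv0\pmod b\}$. If the vectors are dependent, Cramer's rule gives a nonzero relation with entries of modulus at most $(RK)^R$. The vector returned then has length at most $U=2^{R/2}\sqrt{R+1}\,(RK)^R$.

Conversely, any lattice vector $u$ of length at most $U$ satisfies
$$\Big\|\sum_iu_ik^{(i)}\Big\|_\infty\le\sqrt{R+1}\,UK\le(4RK)^{R+1}.$$
Freeness then forces $\sum_iu_ik^{(i)}=0$. ∎

Given any number of such samples, we can thus select a basis greedily and express every hidden vector in it with rational coefficients. This lets us carry out any computation that depends only on the linear relations among the hidden vectors.

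Define $J(m)=\{j:\Pr[k_j\ne0]\ge1/m\}$, and let $e_j$ be the $j$th standard basis vector.

**Lemma 5.2.** *Let $m\ge\max(R,N,100)$ be an integer and let $j\in J(m)$. Let $A$ be a matrix whose rows are $m^9$ independent copies of $k$. With probability at least $1-e^{-m}$, there is a vector $v$ with $A^{\mathsf T}v=e_j$ and $\|v\|_2\le2R$.*

*Proof.* Let $k'$ denote the coordinates other than $j$. Put $p(k')=1-\max_u\Pr[k_j=u\mid k']$ and $L=2N^2m$.

If the maximizing $u$ has $|u|\le L$, then (T3) gives $p(k')\ge\Pr[k_j\ne0\mid k']/(24N^2L)$. Otherwise $p(k')\ge\Pr[0<|k_j|\le L\mid k']$. Combining the two cases and using (T1),
$$\mathbf E\,p\ge\frac{\Pr[0<|k_j|\le L]}{24N^2L}\ge\frac1{96N^4m^2}\ge m^{-7}.$$

Let $p_i$ be the value of $p$ on row $i$. By a Chernoff bound, $\sum_ip_i\ge m^2/2$ except with probability $e^{-m^2/8}$. Condition on columns other than $j$ for which this holds, and let $W$ be their span. The entries of column $j$, which we call $a$, are still independent.

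In a basis matrix for $W$, choose a set $I$ of $\dim W\le R-1$ rows whose minor has the largest modulus. By Cramer's rule there are coefficients $|c_{ii'}|\le1$ such that $w_i=\sum_{i'\in I}c_{ii'}w_{i'}$ for all $w\in W$.

If $a$ is at distance less than $1/(2R)$ from $W$, then $|a_i-\sum_{i'\in I}c_{ii'}a_{i'}|<1/2$ for all $i$. Each integer $a_i$ with $i\notin I$ must then take one particular value, determined by the entries in $I$. This has probability at most $\prod_{i\notin I}(1-p_i)\le e^{R-m^2/2}$.

Otherwise the component $a^\perp$ of $a$ orthogonal to $W$ has length at least $1/(2R)$, and $v=a^\perp/\|a^\perp\|_2^2$ works. ∎

### 5.2 Finding the axes

Fix an integer $P\ge\max(R,N,100)$ and put
$$m_1=P^9,\quad m_2=m_1^{27},\quad m_3=m_2^{18},\quad D=m_3^3,\quad m_4=D^{32}.$$

The algorithm uses four batches $S_1,\dots,S_4$ of hidden vectors. The first is the batch we will solve for. The second filters out samples involving very rarely active coordinates. The third supplies a norm, and the fourth supplies samples that point along the axes.

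Let $A_a$ be the matrix with rows $S_a$. On the span of $S_3$ define the Euclidean norm
$$\|u\|_*=\min\{\|v\|_2:A_3^{\mathsf T}v=u\}.$$
This norm depends only on linear relations, so we can compute it. Square roots are computed to polynomially many bits.

**Algorithm 1.**

1. Draw batches of sizes $m_1,\dots,m_4$ and find the linear relations among their hidden vectors.
2. Keep those $k\in S_4$ that lie in the span of $S_2$ and have $\|k\|_*\ge D^{29}$. Normalize them in $\|\cdot\|_*$.
3. Group together normalized vectors that are within distance $4D^{-10}$ up to sign. Choose one representative $u_j$ from each group.
4. For each $k\in S_1$, find the coefficients $\beta_j(k)$ minimizing $\|k-\sum_j\beta_j(k)u_j\|_*$.
5. For each $j$, consider the vector $(\beta_j(k))_{k\in S_1}$. Discard it if all its entries have modulus below $1/(2D)$. Otherwise divide it by an entry of largest modulus and round each entry to the nearest fraction with denominator at most $D$. Rescale the result to a primitive integer vector $p_j$.
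6. Let $Q$ be the set of $j$ for which $p_j$ is outside the span of the other $p_l$. Let $y$ be the vector of residues in the first batch. Solve $y\equiv\sum_lw_lp_l\pmod b$ and output $(w_j)_{j\in Q}$.

**Theorem 5.3.** *Suppose $z$ is $(4Rm_4^2)^{R+1}$-free. Algorithm 1 runs in time $\mathrm{poly}(P,\log b)$. With probability at least $1-1/P$, the set $Q$ can be identified with a subset of $\{1,\dots,R\}$ so that:*

1. *for $j\in Q$ we have $w_j\equiv g_jz_j$, where $0<|g_j|\le P^{18}$ and $\Pr[g_j\nmid k_j]\le1/P$;*
2. *for $j\notin Q$ we have $\Pr[k_j\ne0]\le1/P$.*

*Proof.* The time bound is immediate; the algorithm aborts if a step is undefined. Put $J_1=J(m_1^2)$, $J'=J(m_1^3)$ and $J_2=J(m_2^2)$, so that $J_1\subseteq J'\subseteq J_2$.

*Good events.* We use the following five events.

**(a)** For each $a$, every vector in $S_a$ is supported in $J(m_a^2)$ and has entries of modulus at most $m_a^2$. By (T1), this fails with probability at most $\sum_aR(1+N^2)/m_a\le8P^{-6}$.

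**(b)** The conclusion of Lemma 5.2 holds for $A_1$ and all $j\in J(P)$, for $A_2$ and all $j\in J'$, and for $A_3$ and all $j\in J_2$. This fails with probability at most $3Re^{-P}$.

**(c)** No vector in $S_4$ has two entries of modulus above $D^{17}$. By (T2), this fails with probability at most $D^{32}R^2N^4/D^{34}\le1/D$.

**(d)** For each $j\in J_1$, some $k\in S_4$ is supported in $J'$ and has $|k_j|>D^{30}$. By (T3), a single sample has these properties with probability at least
$$\frac{m_1^{-2}-Rm_1^{-3}}{24N^2D^{30}}\ge D^{-31}.$$
So (d) fails with probability at most $Re^{-D}$.

**(e)** Whenever $1\le g\le m_1^2$ and $\Pr[g\nmid k_j]>1/P$, some $k\in S_1$ has $g\nmid k_j$. This fails with probability at most $Rm_1^2e^{-m_1/P}$.

These probabilities sum to less than $1/P$. Assume all five events hold. By (a) and Lemma 5.1, Step 1 is correct.

*The norm.* By (a) and (b),
$$\mathbb R^{J'}\subseteq\operatorname{span}S_2\subseteq\mathbb R^{J_2}\subseteq\operatorname{span}S_3 .$$
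Moreover $\|e_j\|_*\le2R$ for $j\in J_2$, and the operator norm of $A_3$ is at most $\sqrt{Rm_3}\,m_3^2\le D$. Hence
$$D^{-1}\|u\|_2\le\|u\|_*\le D\|u\|_2\qquad(u\in\mathbb R^{J_2}).\tag{1}$$
Writing $\bar e_j=e_j/\|e_j\|_*$, we deduce
$$\Big\|\sum_{j\in J_2}\beta_j\bar e_j\Big\|_*\ge D^{-2}\|\beta\|_2.\tag{2}$$

*Steps 2 and 3.* A kept vector lies in $\mathbb R^{J_2}$. By (c) and (1) it equals $k_je_j+v$ for some $j$, with $\|v\|_*\le D\sqrt R\,D^{17}\le D^{19}$. Its normalization is therefore within $2D^{-10}$ of $\pm\bar e_j$.

By (2), two kept vectors are grouped together exactly when they have the same $j$. By (d) and (1), every $j\in J_1$ occurs. So the representatives are indexed by a set between $J_1$ and $J_2$, and
$$\|u_j-\sigma_j\bar e_j\|_*\le2D^{-10}$$
for some signs $\sigma_j$. Together with (2), this gives $\|\sum_j\beta_ju_j\|_*\ge\frac12D^{-2}\|\beta\|_2$.

*Step 4.* Each $k\in S_1$ is supported in $J_1$. Thus $k=\sum_j\beta^0_j\sigma_j\bar e_j$, where $\beta_j^0=\sigma_j\|e_j\|_*k_j$ and $\|\beta^0\|_1\le2R^2m_1^2\le D$. It follows that $\|k-\sum_j\beta_j^0u_j\|_*\le2D^{-9}$.

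Projecting this difference orthogonally onto the span of the $u_j$ gives $\|\sum_j(\beta_j(k)-\beta_j^0)u_j\|_*\le2D^{-9}$. Hence
$$\|\beta(k)-\beta^0\|_2\le4D^{-7}.$$

*Step 5.* Let $a_j$ be column $j$ of $A_1$. Since $\|e_j\|_*\ge1/D$, we have shown that
$$(\beta_j(k))_{k\in S_1}=\sigma_j\|e_j\|_*\,(a_j+\xi_j),\qquad\|\xi_j\|_\infty\le4D^{-6}.$$
This vector is discarded exactly when $a_j=0$.

If $a_j\ne0$, each computed ratio is within $9D^{-6}$ of the corresponding ratio of entries of $a_j$. That ratio has denominator at most $m_1^2\le D$. Distinct fractions with denominator at most $D$ differ by at least $D^{-2}$, so the rounding is exact.

Every nonzero column therefore satisfies $a_j=g_jp_j$ for an integer $g_j$ with $0<|g_j|\le m_1^2=P^{18}$.

*Step 6.* The system has the solution $w_l=g_lz_l$. Fix $j\in Q$ and choose a basis among the $p_l$. It contains $p_j$, and its other members span all $p_l$ with $l\ne j$.

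The adjugate of a nonsingular maximal square submatrix of this basis yields an integer vector $v$ with $\langle v,p_l\rangle=0$ for $l\ne j$ and $\langle v,p_j\rangle=\kappa$. Here $0<|\kappa|\le(Rm_1^2)^R<b$. Since $b$ is prime, every solution has $w_j\equiv\kappa^{-1}\langle v,y\rangle\equiv g_jz_j$.

Finally, (e) gives the divisibility claim. By (b) we have $J(P)\subseteq Q$, which gives the second claim. ∎

## 6 Learning on the recovered grid

### 6.1 Reducing to the grid

Let $f=F\circ\theta$, where $F$ is a $\pm1$-valued $N$-step function, and let $0<\eta<1$. Let $P$ be the least power of two with $P\ge100nRN/\eta$. Assume the multipliers are $P^{C'R}$-free for a sufficiently large absolute constant $C'$. This covers every use of Lemmas 4.1 and 5.1 below, and it follows from the hypotheses of Theorems 1.1 and 1.2 when $C$ is large.

Draw Fourier samples of $f$ and run Algorithm 1 on each of their $n$ coordinates. Apply Lemma 4.1(3) with $K$ a large fixed power of $P$. The whole sample is then within total variation distance $0.01$ of independent draws of $k\cdot z$, where $k$ has the spectral distribution of $F$. By Lemma 4.4 and Theorem 5.3, all $n$ runs succeed with probability at least $0.98$.

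Assume they do. We obtain $Q\subseteq\{1,\dots,d\}$ and residues $w_j=g_jz_j$ such that
$$\Pr[k\notin\Lambda]\le d/P,\qquad\text{where }\Lambda=\bigoplus_{j\in Q}g_j\mathbb Z\,e_j.\tag{3}$$
Define the efficiently computable map
$$\pi:[b]^n\to[P]^Q,\qquad\pi(x)_j=\big\lfloor P\{w_jx_{i(j)}/b\}\big\rfloor .$$

**Lemma 6.1.** *There is a function $G:[P]^Q\to\{-1,1\}$ such that every $h:[P]^Q\to\{-1,1\}$ satisfies*
$$\Pr_x[f(x)\ne h(\pi(x))]\le\Pr_u[G(u)\ne h(u)]+\eta .$$
*Moreover, $G$ is obtained from $F$ by replacing each $\theta_j$ with a function of $u_j$ when $j\in Q$, and with a constant otherwise.*

*Proof.* By negating $z_j$ and reflecting $\theta_j$ where necessary, assume $g_j>0$. For $j\in Q$ write $\theta_j=(\iota_j+\phi_j)/g_j$, with $\iota_j\in[g_j]$ and $\phi_j\in[0,1)$. Let $\omega$ consist of the $\iota_j$ and the coordinates of $\theta$ outside $Q$.

For uniform $\theta$, the variables $\phi$ and $\omega$ are independent, and $\mathbf E[F\mid\phi]$ is the part of the Fourier series of $F$ supported on $\Lambda$. If $\omega'$ is an independent copy of $\omega$, then (3) gives
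$$\Pr[F(\phi,\omega)\ne F(\phi,\omega')]=\tfrac12\Pr[k\notin\Lambda]\le d/P .$$
Fix a value of $\omega'$ for which the probability on the left is at most $d/P$, and put $G(u)=F(u/P,\omega')$.

Rounding $\phi$ down to multiples of $1/P$ can change $F(\phi,\omega')$ only if some $\phi_j$ lies in one of at most $N$ cells containing an endpoint. Hence
$$\Pr_\theta[F(\theta)\ne G(\lfloor P\phi\rfloor)]\le2dN/P.$$

The indicator of the event $F(\theta)\ne h(\lfloor P\phi\rfloor)$ is a $P^{20}$-step function of $\theta$. At $\theta(x)$ it indicates the event $f(x)\ne h(\pi(x))$. By Lemma 4.1(1) with $K=P^{50}$, the probabilities of these two events differ by at most $1/P$. The lemma follows, since $\lfloor P\phi\rfloor$ is uniform and $3dN/P\le\eta$. ∎

*Proof of Theorem 1.2.* Take $N=2t$ above, and apply Lemma 6.1 with $h=G$. ∎

Merely computing $\pi(x)$ would leave it entangled with $x$. The next lemma removes $x$ coherently.

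**Lemma 6.2.** *One can implement in polynomial time a contraction that maps $|\mathsf{EX}(f)\rangle$ to a vector within distance $2\sqrt\eta$ of $|\mathsf{EX}(G)\rangle$.*

*Proof.* Let $K=P^{50}$. The multipliers $(w_j)_{j\in Q}$ are $2K$-free. Let $Z$ be their isometry from Section 4.1.

We first implement $Z^*$. Suppose $y=a\cdot w$ with $\|a\|_\infty\le K$. For each variable, apply Lemma 5.1 to its residues $w_j$ and the corresponding coordinate of $y$. The hidden vectors are the $g_je_j$ and $\sum_ja_jg_je_j$. Their relation is unique up to scale and reveals $a$.

For arbitrary $y$, run the same procedure and check the answer, raising an ancilla flag if the check fails. Otherwise write $a$ in a new register, uncompute the workspace, and subtract $a\cdot w$ from $y$. This implements $Z^*$.

For $h$ on $[P]^Q$, put $h^\circ(\phi)=h(\lfloor P\phi\rfloor)$. In one dimension the map $V:|h\rangle\mapsto\widehat{h^\circ}$ is an isometry from $\mathbb C^P$ to $\ell_2(\mathbb Z)$. In general $\widehat{h^\circ}=V^{\otimes Q}|h\rangle$.

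Let $\mathcal T$ be the Fourier transform over $\mathbb Z_b^n$, followed by $Z^*$, followed by $V^*$ on each register. The last step uses only an explicit $P\times(2K+1)$ contraction. By Lemma 4.1(2),
$$\big\|\mathcal T|h\circ\pi\rangle-|h\rangle\big\|\le1/P\qquad\text{for all }h:[P]^Q\to[-1,1].$$

Applying this to $h=\mathbf 1_{G=1}$ and $h=\mathbf 1_{G=-1}$ shows that $\mathcal T\otimes I$ maps $|\mathsf{EX}(G\circ\pi)\rangle$ to within $2/P$ of $|\mathsf{EX}(G)\rangle$. By Lemma 6.1, $|\mathsf{EX}(f)\rangle$ is within $\sqrt{2\eta}$ of $|\mathsf{EX}(G\circ\pi)\rangle$. Allowing $1/P$ for implementation error, the total is at most $\sqrt{2\eta}+3/P\le2\sqrt\eta$. ∎

### 6.2 Boosting

*Proof of Theorem 1.1.* Put $\gamma=\epsilon/(12s)$ and define $\eta$ by $6\sqrt\eta=\gamma^2/200$. Carry out Section 6.1 with $N=2rs$. If $Q$ is empty, then $f$ is $\eta$-close to a constant, which we find by sampling. So assume $Q$ is nonempty.

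Call $p(u)=\prod_jp_j(u_j)$ a *product function* if each $p_j$ takes values in $[-1,1]$. By Lemma 6.1, $G$ is a Majority of at most $s$ gates $\Gamma_i$ whose inputs each depend on at most one coordinate. A Parity gate is then a product function, and an And gate is $1-2p$ for a product function $p$.

We maintain a classically computable $h:[P]^Q\to[-1,1]$, initially zero. Write $v=G-h$ and $\mathcal L(h)=\|v\|_2^2$.

*Preparing the residual.* Apply Lemma 6.2 to a quantum example. Then multiply the amplitude of $|u,y\rangle$ by $(y-h(u))/2$, and project the label onto the uniform superposition. These last two contractions map $|\mathsf{EX}(G)\rangle$ to $|v\rangle/\sqrt8$. Allowing for implementation error, we actually obtain $|\tilde v\rangle/\sqrt8$, where
$$\|\tilde v-v\|_2\le6\sqrt\eta=\gamma^2/200 .$$
The success probability is $\|\tilde v\|_2^2/8$, and $\|v\|_2\le2$. So polynomially many trials estimate $\mathcal L(h)$ to within $\gamma^2/20$.

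We stop when the estimate is at most $0.6\epsilon$. If we do not stop, then $\mathcal L(h)>\epsilon/2$.

*Finding a weak hypothesis.* Since $v=G|v|$ and $G\sum_i\Gamma_i\ge1$,
$$\sum_i\langle v,\Gamma_i\rangle\ge\mathbf E|v|\ge\mathcal L(h)/2\ge\epsilon/4 .$$
Hence some product function $p$, possibly the constant $1$, has $|\langle v,p\rangle|\ge\gamma$. Normalizing $p$ gives a product state whose inner product with $|\tilde v\rangle$ has modulus at least $0.9\gamma$. In particular, the preparation succeeds with probability at least $\gamma^2/10$.

Apply Theorem 2.5 to the normalization of $|\tilde v\rangle$, with $\zeta=\gamma^2/100$. Since $\|\tilde v\|_2\le3$, the output is a classically computable function $\psi$ with $\|\psi\|_2=1$ and
$$|\langle\psi,\tilde v\rangle|^2\ge0.81\gamma^2-0.09\gamma^2=0.72\gamma^2 .$$
Thus $|\langle\psi,v\rangle|\ge0.74\gamma$. So one of the four functions $\psi'\in\{\pm\operatorname{Re}\psi,\pm\operatorname{Im}\psi\}$ has $\langle v,\psi'\rangle\ge\gamma/2$.

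*Updating.* Let $h'$ be $h+\frac\gamma2\psi'$, clipped to $[-1,1]$. Clipping cannot increase the distance to $G$, so
$$\mathcal L(h')\le\mathcal L(h)-\gamma\langle v,\psi'\rangle+\gamma^2/4\le\mathcal L(h)-\gamma^2/4 .$$
In each round we run the algorithm of Theorem 2.5 $O(\log(1/\gamma))$ times, form all the resulting candidates $h'$, and keep the one with the least estimated loss. The true loss falls by at least $\gamma^2/4-\gamma^2/10\ge\gamma^2/8$.

Since $\mathcal L(0)=1$, we stop after at most $8/\gamma^2$ updates, with $\mathcal L(h)\le0.7\epsilon$. Each update adds a polynomial amount to the size of the circuit for $h$. By Lemma 6.1, the hypothesis $\operatorname{sign}(h\circ\pi)$ has error at most $0.7\epsilon+\eta\le\epsilon$.

With polynomial sample sizes, the whole procedure succeeds with probability at least $0.9$. To reach probability $1-\delta$, run it $O(\log(1/\delta))$ times with accuracy $\epsilon/2$, and select the best hypothesis on fresh measured examples. ∎

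## 7 Classical queries cannot locate the multipliers

The lower bound is a collision argument of the kind used for Simon's problem [20].

*Proof of Theorem 1.3.* Choose $z_1,\dots,z_R$ independently and uniformly from the nonzero residues. Divide each coordinate of $\mathbb T^R$ into six equal half-open arcs, and give $F$ an independent random sign on each of the $6^R$ cells. Then $f=F\circ\theta$ is a function of $6R$ literals.

With probability $1-o(1)$, the multipliers are free enough for Section 6.1 with $\eta=1/10$, and $|\mathbf EF|\le1/2$. In that case $\Pr[k\ne0]\ge3/4$, so (3) forces $Q\ne\emptyset$. Since $P^{18}\le\sqrt b$ for large $b$, any listed residue is a valid answer.

Now consider a classical algorithm making $T$ distinct queries. For fixed $x\ne x'$, the points $z_jx/b$ and $z_jx'/b$ share an arc only if $z_j(x-x')/b$ is within $1/6$ of an integer. This has probability at most $b/(3(b-1))\le1/2$. So $\theta(x)$ and $\theta(x')$ share a cell with probability at most $2^{-R}$.

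Run the algorithm with fresh random signs as answers. Its queries and its output are then independent of $z$. The output is therefore valid with probability at most $2R\sqrt b/(b-1)$. This run can be coupled with the real one so that the two agree unless two of its queries share a cell. The real success probability is thus at most
$$T^22^{-R}+\frac{2R\sqrt b}{b-1},$$
which is below $2/3$ unless $T=\Omega(2^{R/2})$. ∎

## 8 Conclusions and future work

The slow decay of the spectrum of a $b$-literal causes the logarithmic losses in the analysis of [4]. For a learner that can sample the spectrum, the same slow decay exposes the multipliers.

Three questions remain.

1. Is a single Parity of $b$-literals with random multipliers hard to learn from classical membership queries, under a standard assumption? Example 4.2 and Theorem 1.3 rule out two approaches, but not all.
2. Can the number of multipliers per variable be raised substantially above $\sqrt{\log b}$? This limit comes from the freeness needed in Lemma 5.1.
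3. What can be learned when the multipliers satisfy short relations? In that case the only general bound we have is Theorem 1.4.
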